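# Confidence Bounds for Safe Gaussian Process Bandits with Cherry-Picked Seed Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A safe learner starts from seed actions that somebody has declared safe. If the constraint is a sample from a Gaussian Process (GP), whoever picked these actions knew something about the sample, and the usual posterior ignores this. We ask whether a truthful but cherry-picked seed set can make the learner unsafe, and by how much the confidence parameter $\beta$ must grow to prevent it. Consider $N$ actions on a grid, $m$ seeds, and an exploration phase whose length $T'$ is polynomial in $N$. In dimension one, the customary $\beta=O(\log N)$ suffices for half-integer Matérn and squared exponential (SE) kernels. In every dimension $d\ge2$, the right order is $m\log N$ for Matérn kernels with $\nu>1$, and $(\log T'/\log\log T')^d$ for the SE kernel. No other interval procedure avoids these factors. For Matérn kernels with $\nu>1$, a bounded number of safe seeds makes SGP-UCB violate its constraint with a probability that does not shrink with its nominal failure level.

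## 1 Introduction

In safe bandit optimization, a learner maximizes an unknown reward $f$ and may only play actions $x$ with $g(x)\ge h$, where $g$ is also unknown. Amani, Alizadeh and Thrampoulidis [1] treat the Bayesian version, in which $f$ and $g$ are GP samples. Their algorithm, SGP-UCB, first samples a given safe seed set $\mathcal D^w$ at random. It then runs GP-UCB on the actions whose lower confidence bound for $g$ is at least $h$. Its safety rests on the Bayesian confidence intervals of [2].

Those intervals require that actions depend on $g$ only through past observations. A seed set fixed before $g$ is drawn meets this requirement, but it need not be safe. A seed set selected by someone who knows the system is safe, but it need not meet the requirement.

In this paper, we determine the worst-case cost of this selection. The prior is correct, every seed is safe, and no observation is corrupted. The only freedom is which safe actions to disclose. Section 2 gives confidence bounds that hold for every such choice, and Section 3 gives matching lower bounds.

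**Notation.** The reproducing kernel Hilbert space (RKHS) of a kernel $k$ is $H$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and $k_x=k(\cdot,x)$. The coordinate vectors are $e_i$, and $x_d$ is the last coordinate of $x$. Positive constants $c,C$ may change between lines. They depend only on the kernel, the domain, $h$ and the noise level.

### 1.1 Problem Statement

The decision set is $\mathcal D_0\subset\mathcal D=[-R,R]^d$, with $N=|\mathcal D_0|\ge2$. The functions $f,g\sim GP(0,k)$ are independent and are observed with independent $\mathcal N(0,\sigma^2)$ noise.

A *seed rule* sees $g$ and returns, possibly at random, a set
$$\mathcal D^w\subset\{x\in\mathcal D_0:g(x)\ge h\},\qquad|\mathcal D^w|\le m.$$
If it returns the empty set, the run is cancelled and no failure is counted.

The first phase draws a design $X=(x^1,\dots,x^{T'})$ independently and uniformly from $\mathcal D^w$. Let $\mu_X$ and $\sigma_X$ be the mean and standard deviation for $g$ given by the usual GP regression formulas. At round $t=T'+1$, SGP-UCB *certifies* the actions with
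$$\mu_X(x)-\beta_t^{1/2}\sigma_X(x)\ge h,\qquad\beta_t=2\log\frac{Nt^2\pi^2}{3\delta}.$$
Among them it plays a maximizer of the upper confidence bound $u_f$ for $f$.

**Goal.** We seek the infimum $\beta^\star$ of those $\beta$ for which, under every seed rule,
$$\Pr\Big(\mathcal D^w\ne\emptyset\text{ and }|g(x)-\mu_X(x)|>\beta^{1/2}\sigma_X(x)\text{ for some }x\in\mathcal D_0\Big)\le\delta.$$

**Regularity Assumptions.** The Matérn kernel has $k(x,x)=1$ and spectral density proportional to $(1+|\omega|^2)^{-\nu-d/2}$. The SE kernel is $e^{-|x-x'|^2/2}$. Other length scales amount to changing $R$. We assume $T'\ge16$ and put
$$\Gamma=\log T'/\log\log T'.$$

### 1.2 Related work

Frequentist analyses of safe optimization [3, 4] fix $g$ and assume a bound on its RKHS norm. They are unaffected by how the seeds are selected, but the assumption almost surely fails for samples of the GPs above. Lower bounds for confidence intervals under adaptive sampling [5, 6] concern a fixed function and designs that react to the noise. That kind of adaptivity is harmless under a correct prior. Our designs depend on the function and are independent of the noise.

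The closest work is on post-selection inference. Without noise, the largest standardized prediction error over all seed sets is the statistic of Berk et al. [7] for a regression design whose Gram matrix is the kernel matrix. They, and Bachoc, Blanchard and Neuvial [8] for sparse models, build special matrices that attain the generic upper bounds in order. Theorem 1(a) below is the generic counting bound, and Proposition 1 adapts an example of [7]. Our contribution is the answer for standard kernels in fixed dimension, for all interval procedures, together with its consequence for safety.

Bias caused by function-dependent locations is called preferential sampling in geostatistics [9], where it is usually handled by modelling the selection. We make no such model.

Several proof ideas are borrowed:

- Nearly collinear point sets are used to study Sobolev extension in [10].
- Jensen's formula is used in [11] to show that zero sets of Gaussian analytic functions are sets of uniqueness.
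- Decay of cardinal splines by a cutoff argument appears in [12].
- The expression of least squares as an average of interpolants goes back to Jacobi; see [13].
- The second-moment bound for a planted signal is standard in detection theory [14].

## 2 Confidence Bounds for Every Seed Rule

**Theorem 1 (Sufficient inflation).** *For every $\mathcal D_0$, $m$, $T'$ and $\delta\in(0,1)$:*

*(a) For every kernel, $\beta^\star\le2\log(2N^{m+1}/\delta)$.*

*(b) For $d=1$ and a Matérn kernel with $\nu\in\{\frac12,\frac32,\dots\}$, $\beta^\star\le C\log(N/\delta)$.*

*(c) For the SE kernel, $\beta^\star\le C\big(\Gamma^d+\log(N/\delta)\big)$.*

The proof is in Appendix B. When $d=1$, both (b) and (c) are $O(\beta_{T'})$, however many seeds there are.

The theorem gives two repairs of SGP-UCB. The first replaces $\beta_t$ by $\beta_t+2m\log N$ at all rounds. By the proof of (a), this restores the confidence event of [1] under every seed rule.

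The second certifies actions once, at the end of the first phase, using any upper bound $\bar\beta$ from Theorem 1. It then stays within the certified set, and so is safe with probability at least $1-\delta$. The intervals for $f$ need no change, because $f$ is independent of $(g,\mathcal D^w)$. On the confidence event, an action with $g(x^*)\ge h+\epsilon$ is certified whenever $4\bar\beta\sigma_X^2(x^*)\le\epsilon^2$. This is the property on which the regret analysis of [1] relies.

## 3 Lower Bounds

In this section $d\ge2$ and $\mathcal D_0=\mathcal D\cap n^{-1}\mathbb Z^d$, with $n\to\infty$. Put
$$b=\min(1,R/2),\qquad B=[-b,b]^d,\qquad p_B=\Pr\big(\min\nolimits_Bg\ge h+1\big)>0.$$
A *proposal* is a random nonempty set $S\subset B\cap\mathcal D_0$ coupled with $g$. It defines a seed rule: return $S$ if it is safe, and return $\emptyset$ otherwise. Statements about a proposal refer to sampling from $S$ in either case. Hence, if an interval fails with probability $p$ for a proposal, it fails with probability at least $p+p_B-1$ under the seed rule.

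Define $\langle\psi,\psi'\rangle_X=\sigma^{-2}\sum_t\psi(x^t)\psi'(x^t)$ and, for $\theta\in H$,
$$s_X(\theta)=\sup\big\{\langle\theta,\psi\rangle:\|\psi\|^2+\|\psi\|_X^2\le1\big\}.$$
This is a norm, with $s_X(\theta)\le\|\theta\|$ and $s_X(k_x)=\sigma_X(x)$.

Our seeds are placed where a component $v$ of $g$ agrees with a decoy $\phi$. The next lemma, proved in Appendix A, says when the learner mistakes one for the other.

**Lemma 1 (Decoy).** *Let $g=g'+v$ with $v\in H$. Suppose that $g'$ is a centered Gaussian process, independent of $(X,v)$, with covariance $\preceq k$. For $\phi\in H$ and $F=\phi-v$,*
$$|\mu_X(x)-g(x)-F(x)|\le\big(s_X(\phi)+\|F\|_X+|\zeta_x|\big)\sigma_X(x).$$
*Here $\zeta_x$ is centered Gaussian with variance at most one, given $(X,v)$. In particular, $\max_{\mathcal D_0}|\zeta_x|\le2\sqrt{\log N}$ with probability at least $1-2/N$.*

### 3.1 Constraint with a Matérn kernel

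For $\nu>1$, let $\theta\in H$ represent the functional $\psi\mapsto\partial_d\psi(0)$. It vanishes on $\{x_d=0\}$ and is positive on $\{x_d>0\}$. We put most seeds on a line and lift some of them by one grid step. The lifted seeds sit where small fluctuations of $g$ imitate a steep slope.

**Lemma 2.** *Let $\nu>1$. There are $c,C,m_0$ such that, for $m_0\le m\le n^c$, $T'\ge n^3$ and $1\le A\le\sqrt{m\log n}$, some random pair $(S,v)$ with $S\subset\mathcal D_0$ and $v\in H$ satisfies:*

1. *$|S|\le m$ and $\max_{x\in S}|x|=o(1)$.*
2. *$v=A\theta$ on $S$, while $v=0$ at $e_d/n$ and on $\{|x_d|\ge b\}$.*
3. *For an independent $g_0\sim GP(0,k)$, the law of $g_0+v$ is within $o(1)$ of $GP(0,k)$ in total variation.*
4. *With probability $1-o(1)$, both $s_X(\theta)$ and $n\,\sigma_X(e_d/n)$ are at most $CA/\sqrt{m\log n}$.*

**Theorem 2 (Matérn kernels, $\nu>1$).** *There are $c,m_0$ such that, for $m_0\le m\le n^c$ and $T'\ge n^3$, some proposal of size at most $m$ satisfies, with probability $1-o(1)$,*
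$$\mu_X(x)-g(x)\ge c\sqrt{m\log N}\qquad\text{for all }x\in\mathcal D_0\text{ with }x_d\ge b.$$
*Consequently, $\beta^\star=\Theta(m\log N)$ for each fixed $\delta<p_B/2$.*

Rougher kernels also need more than a logarithmic $\beta$.

**Theorem 3 (Matérn kernels, $\nu\le1$).** *There are $c,m_0$ such that, for $m_0\le m\le\sqrt n$, $T'\ge n^3$ and $\delta<p_B/2$,*
$$\beta^\star\ge c\,m^{\min(1,2\nu)}/\log m.$$

These three results are proved in Appendix C.

### 3.2 Constraint with the SE kernel

Here $H$ contains no localized functions. We instead take $v$ to be a block of high-order Taylor terms of $g$, and put the seeds on the zero set of $F=\phi-v$. Any function of bounded norm that is small on the seeds is then nearly a holomorphic multiple of $F$. This makes the posterior variance far too small.

**Lemma 3.** *Let $T'=n$ and $\alpha\in(0,1)$. There are a deterministic $\phi\in H$ with $\|\phi\|=1$, a splitting $g=g'+v$ into independent centered Gaussian parts with $v\in H$, and a proposal $S=S(v)$ with $|S|\le C\Gamma^d$, with the following properties. On $\mathcal D\cap\{|x_d|\ge b\}$,*
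$$n^{-1/2}\le\phi\le n^{-c},\qquad|\partial_d\log\phi|\le C\Gamma.$$
*With probability at least $1-\alpha-o(1)$, we have $\|F\|_X+\max_S|F|=o(1)$ and $\max_{\mathcal D}\sigma_X\le n^{-c}$, and, uniformly on $\mathcal D\cap\{|x_d|\ge b\}$,*
$$F=(1+o(1))\phi,\qquad\sigma_X\le C_\alpha\Gamma^{-d/2}\phi.$$

**Theorem 4 (SE kernel).** *Let $T'=n$ and $m\ge C\Gamma^d$. For each $\alpha\in(0,1)$, the proposal of Lemma 3 satisfies, with probability at least $1-\alpha-o(1)$,*
$$\mu_X(x)-g(x)\ge c_\alpha\Gamma^{d/2}\sigma_X(x)\qquad\text{for all }x\in\mathcal D_0\text{ with }|x_d|\ge b.$$
*Consequently, $\beta^\star=\Theta(\Gamma^d)$ for each fixed $\delta<p_B/2$.*

Both results are proved in Appendix D.

### 3.3 Consequences for safety

**Theorem 5 (SGP-UCB plays an unsafe action).** *Take either a Matérn kernel with $\nu>1$, $T'=n^3$ and a large enough constant $m$, or the setting of Theorem 4. There is $p_0>0$ such that, for every fixed $\delta$ and all large $n$, some seed rule makes SGP-UCB play an unsafe action at round $T'+1$ with probability at least $p_0$. In the Matérn case, this action has $g(x)<h-1$.*

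Replacing the posterior mean by a more robust estimator does not remove the inflation.

**Theorem 6 (Every interval procedure).** *There is $\delta_0>0$ with the following property. In the setting of Theorem 2 or 4, with $\delta=\delta_0$ and $n$ large, there are an action $x_0$ and a seed rule $\mathcal R$ as follows. Let $\mathcal I$ be any interval computed from the seed set and the first-phase data. If $\mathcal I$ misses $g(x_0)$ with probability at most $\delta_0$ under every seed rule, then under $\mathcal R$,*
$$\Pr\Big(\mathcal D^w\neq\emptyset,\ |\mathcal I|\ge c\sqrt{\beta^\star}\,\sigma_X(x_0)\Big)\ge p_B/2.$$

Had the same design been chosen blindly, length $O(\sigma_X(x_0))$ would suffice. Both theorems are proved in Appendix E.

## 4 Comparison to existing guarantees

The confidence statement of [1] is correct for a seed set chosen independently of $g$. If such a set is then checked and found safe, conditioning multiplies the failure probability by at most $1/\Pr(\mathcal D^w\text{ is safe})$. Our results show that some assumption on the origin of the seeds is needed.

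The regret theorems of [1] also assume that the feature covariance of the seeds has smallest eigenvalue $\lambda_->0$, and they prescribe $T'$ accordingly. We do not claim that the seeds of Section 3 meet these conditions. However, the conditions do not by themselves protect the learner.

**Proposition 1.** *For the linear kernel on $\mathbb R^{p+1}$ and $h=-1$, there are a decision set of size $2p+2$ and a seed rule with $\lambda_->0$ such that the following holds. Fix $\epsilon,\delta$, let $T=p^2$, and take the value from Theorem 2 of [1],*
$$T'=\Big\lceil\max\Big\{\frac{8\sigma^2\beta_T}{\lambda_-\epsilon^2},\ \frac8{\lambda_-}\log\frac{p+1}\delta\Big\}\Big\rceil.$$
*For large $p$, SGP-UCB certifies an unsafe action with probability at least $0.13$.*

The proof is in Appendix F.

## 5 Discussion and future work

Truthful seeds can mislead a correctly specified Bayesian learner once the actions have two dimensions. We found the order of the required correction for Matérn kernels with $\nu>1$ and for the SE kernel.

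Some cases remain open. Theorem 3 is within logarithmic factors of Theorem 1(a) for $\nu\ge1/2$, but not for $\nu<1/2$. Theorem 1(b) covers only half-integer $\nu$. Parts (b) and (c) of Theorem 1 concern the end of the first phase, and we have not extended them to later adaptive rounds.

The lower bounds are asymptotic and use deliberately chosen seeds, and the violation we exhibit for the SE kernel has a small margin. It would be useful to know the cost of everyday rules, such as disclosing the $m$ safest actions.

## A Proof of Lemma 1

Let $u\in H$ represent evaluation at $x$ for the inner product $\langle\cdot,\cdot\rangle+\langle\cdot,\cdot\rangle_X$. Writing $\varepsilon_t$ for the noise, the ridge form of GP regression is
$$\sigma_X^2(x)=\|u\|^2+\|u\|_X^2,\qquad\mu_X(x)=\sigma^{-2}\sum_tu(x^t)\big(g(x^t)+\varepsilon_t\big).$$
For any function $w$, put $r_X[w]=w(x)-\langle w,u\rangle_X$. If $w\in H$, then $r_X[w]=\langle w,u\rangle$. We have
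$$g(x)-\mu_X(x)=r_X[g]-\sigma^{-2}\sum_tu(x^t)\varepsilon_t.\tag{1}$$
For fixed $X$, the variable $r_X[g]$ has prior variance $\|u\|^2$, and the noise term has variance $\|u\|_X^2$. Given $(X,v)$, the contribution of $g'$ and the noise to (1) is therefore of the form $\zeta_x\sigma_X(x)$. The remaining contribution is
$$r_X[v]=\langle\phi,u\rangle-F(x)+\langle F,u\rangle_X.$$
Finally, $|\langle\phi,u\rangle|\le s_X(\phi)\sigma_X(x)$ and $|\langle F,u\rangle_X|\le\|F\|_X\sigma_X(x)$. ∎

We record one more fact. If $|S|\le m$, Chernoff's bound shows that, with probability at least $1-me^{-T'/(8m)}$,
$$\text{each seed is sampled at least }T'/(2m)\text{ times, and hence }\max_S\sigma_X\le\sigma\sqrt{2m/T'}.\tag{2}$$

## B Proof of Theorem 1

**Part (a).** There are at most $N^m$ nonempty sets of size at most $m$. Run the algorithm from each of them, using the same functions, noise and random bits. For a fixed set, the standardized error at a fixed action and round is standard normal. The actual run is one of these runs, so a union bound over sets and actions proves (a). Including rounds in the union bound gives the first repair in Section 2.

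**A reduction.** Let $Z=\max|r_X[g]|/\sigma_X(x)$, over all $X\in\mathcal D_0^{T'}$ and $x\in\mathcal D_0$. This is a maximum of absolute values of centered Gaussians with variance at most one. Gaussian concentration gives $\Pr(Z>\mathbb EZ+t)\le e^{-t^2/2}$. Since the noise in (1) is independent of $(g,X)$,
$$\sqrt{\beta^\star}\le\mathbb EZ+\sqrt{2\log(2/\delta)}+\sqrt{2\log(4N/\delta)}.\tag{3}$$

**Part (b).** Let $s=\nu+\frac12$. Then $\|\psi\|^2=\mathcal E_{\mathbb R}(\psi)$, where
$$\mathcal E_J(\psi)=c\sum_{l=0}^s\binom sl\int_J|\psi^{(l)}|^2.$$

*Step 1: a cutoff inequality.* Suppose that $\psi$ has $s+1$ distinct zeros in a compact interval $J$. By Rolle's theorem, each $\psi^{(l)}$ with $l<s$ has a zero in $J$. Hence $\|\psi^{(l)}\|_{L^2(J)}\le|J|\,\|\psi^{(l+1)}\|_{L^2(J)}$. Let $\chi$ pass smoothly from $1$ to $0$ across $J$, with $|\chi^{(l)}|\le C|J|^{-l}$. Leibniz's rule gives
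$$\mathcal E_J(\chi\psi)\le C_0\mathcal E_J(\psi),\tag{4}$$
where $C_0\ge2$ depends only on $s$.

*Step 2: nearby points suffice.* For finite $S\not\ni x$, let $r_S=g(x)-\mathbb E[g(x)\mid g|_S]$ and $V_S=\operatorname{Var}r_S$. Then $1/V_S$ is the minimum of $\|w\|^2$ subject to $w(x)=1$ and $w|_S=0$. Call the minimizer $w_S$.

List the points of $S$ to the right of $x$ as $p_0<p_1<\cdots$. Whenever $p_{is}$ exists, put $J_i=[p_{(i-1)s},p_{is}]$ and $\tau_i=\mathcal E_{[p_{is},\infty)}(w_S)$. Cutting $w_S$ off across $J_i$ preserves the constraints. Minimality and (4) give $\tau_{i-1}\le C_0(\tau_{i-1}-\tau_i)$. With $\vartheta=1-1/C_0$, it follows that
$$\mathcal E_{J_i}(w_S)\le\tau_{i-1}\le\vartheta^{i-1}/V_S.$$
The same holds to the left of $x$.

Let $S_i$ contain the $is+1$ nearest points of $S$ on each side of $x$, or all of them if there are fewer. Apply the last bound to $w_{S_i}$, and cut this function off across its $i$-th block on each side where $S$ has further points. The result is feasible for $S$. Therefore
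$$V_S\le V_{S_i}\le(1+2C_0\vartheta^{i-1})V_S.$$

*Step 3: chaining.* Write $r_S=\sum_{i\ge1}D_i$, with $D_1=r_{S_1}$ and $D_i=r_{S_i}-r_{S_{i-1}}$ for $i\ge2$. For $i\ge2$ we have $\operatorname{Var}D_i=V_{S_{i-1}}-V_{S_i}$. So Step 2 gives $\operatorname{Var}D_i\le C\vartheta^iV_S$ for all $i$.

The pair $(x,S_i)$ determines $D_i$ and takes at most $(N+1)^{2is+3}$ values. Let $M_i$ be the largest standardized $|D_i|$ over these values. Then $\mathbb EM_i\le C\sqrt{i\log N}$. For all $S$ and $x$,
$$|r_S|\le Z_0\sqrt{V_S},\qquad Z_0=C\sum_i\vartheta^{i/2}M_i,\qquad\mathbb EZ_0\le C\sqrt{\log N}.$$
If $x\in S$, both sides of the first inequality vanish.

*Step 4: noisy designs.* Let $K_X$ be the kernel matrix of $X$. By the Schur complement formula,
$$r_X[w]=\det\begin{pmatrix}K_X+\sigma^2I&w(X)\\k_x(X)^T&w(x)\end{pmatrix}\Big/\det(K_X+\sigma^2I).$$
Expand both determinants in the diagonal entries $\sigma^2$. Minors with a repeated point vanish. Thus $r_X[w]$ is a convex combination of noise-free residuals on subsets $S$ of $X$, with weights $\pi_S$ independent of $w$.

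Taking $w=g$ and $w=k_x$ gives $r_X[g]=\sum\pi_Sr_S$ and $\sigma_X^2(x)=\sum\pi_SV_S$. By Jensen's inequality, $Z\le Z_0$. Now apply (3).

**Part (c).** The functions $e^{-|x|^2/2}x^a/\sqrt{a!}$, indexed by multi-indices $a$, form an orthonormal basis of $H$. The coefficients $\xi_a$ of $g$ in this basis are independent standard normals. Let $q=\lceil2\Gamma\rceil$ and write $g=v+w$, where $v$ contains the terms with $|a|\le q$. Then $\mathbb E\|v\|\le Cq^{d/2}$. Since $a!\ge|a|!\,d^{-|a|}$,
$$\mathbb E\sup_{\mathcal D}|w|\le\sum_{|a|>q}\frac{R^{|a|}}{\sqrt{a!}}\le\frac{C^q}{\sqrt{q!}}=(T')^{-1+o(1)}.$$
We have $|r_X[v]|\le\|v\|\sigma_X(x)$ and $|r_X[w]|\le(1+\sqrt{T'}\sigma_X(x)/\sigma)\sup|w|$. Testing the definition of $s_X(k_x)$ with a multiple of $k_x$ gives $\sigma_X^2(x)\ge(1+T'/\sigma^2)^{-1}$. Hence $Z\le\|v\|+C\sqrt{T'}\sup|w|$, and (3) finishes the proof. ∎

## C Proofs of Lemma 2 and Theorems 2 and 3

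**A common construction.** Let $0<\eta\le\rho\le b/2$ be multiples of $1/n$, and let $j=\lceil\nu+\frac12\rceil$. For $1\le i\le L$, put
$$y_i=i(j+1)\rho e_1,\qquad p_i=y_i+\eta e_d,\qquad G_i=\{p_i\}\cup\{y_i+l\rho e_1:1\le l\le j\}.$$
Fix a smooth $\chi$ supported in the open ball of radius $1/2$, with $\chi(0)=1$. Define
$$\chi_i=c_1\rho^\nu\chi\big((\cdot-p_i)/\rho\big).$$
These bumps have disjoint supports. Each $\chi_i$ vanishes at $0$, at $\eta e_d$, on $\{|x_d|\ge b\}$, and at every point of $\bigcup_{i'}G_{i'}$ other than $p_i$.

With $s=\nu+d/2$, we have $(1+|\omega|^2)^s\le\rho^{-2s}(1+\rho^2|\omega|^2)^{\lceil s\rceil}$. The squared norm defined by the right-hand side is additive over disjoint supports. By scaling, a small enough constant $c_1$ gives
$$\Big\|\sum a_i\chi_i\Big\|^2\le\sum a_i^2.\tag{5}$$
Thus $k-\sum_i\chi_i\otimes\chi_i$ is positive semidefinite. A prior sample can therefore be written as
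$$g'+\sum_i\xi_i\chi_i,\tag{6}$$
where the $\xi_i$ are independent standard normals, independent of the Gaussian process $g'$.

For an index set $I$, define
$$\ell_I=\Delta_I+\sum_{i\in I}(k_{p_i}-k_{y_i}),\qquad\Delta_I=\sum_{i\in I}\sum_{l=0}^j(-1)^l\binom jlk_{y_i+l\rho e_1}.$$
The terms $k_{y_i}$ cancel, so $\ell_I$ involves only points of $\bigcup_{i\in I}G_i$.

On a line, $k$ has spectral density $c(1+\omega^2)^{-\nu-1/2}$. After rescaling by $\rho$,
$$\|\Delta_I\|^2\le C\rho^{2\nu}\int_{\mathbb R}\frac{|1-e^{\mathrm i\omega}|^{2j}}{|\omega|^{2\nu+1}}\Big|\sum_{i\in I}e^{\mathrm i\omega i(j+1)}\Big|^2d\omega\le C|I|\rho^{2\nu}.\tag{7}$$
For the last step, the fraction has a bounded $2\pi$-periodization because $2j\ge2\nu+1>1$, and Parseval's identity applies.

**Proof of Lemma 2.** Let $a=1/(8\nu)$, fix $0<\gamma<\min(1,\nu-1)$, and assume $m\le n^{a\gamma}$. Set
$$\eta=1/n,\qquad m'=\lfloor(m-1)/(j+1)\rfloor,\qquad M=\lceil n^{2a}\rceil,\qquad L=m'M.$$
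For a large constant $K$, let $\rho$ be the least multiple of $\eta$ with $\rho^\nu\ge KA\eta/\sqrt{\log n}$. Since $\nu>1$, we have $\rho/\eta\to\infty$. For large $n$ it follows that
$$\rho^\nu\le2KA\eta/\sqrt{\log n},\qquad\rho\le n^{-4a},$$
and all the $G_i$ lie within distance $n^{-a}$ of the origin.

Put $\lambda_i=A\theta(p_i)/\chi_i(p_i)$. Since $|\theta(p_i)|\le C\eta$, we can fix $K$ so that $\lambda_i^2\le a\log n$. Split the indices into $m'$ blocks of size $M$. Form $I$ by drawing one uniform index from each block, and let
$$S=\{0\}\cup\bigcup_{i\in I}G_i,\qquad v=\sum_{i\in I}\lambda_i\chi_i.$$
Claims 1 and 2 follow, because $\theta$ vanishes on $\{x_d=0\}$.

In (6), adding $v$ shifts $\xi_i$ by $\lambda_i$ for $i\in I$. Let $I'$ be an independent copy of $I$. The likelihood ratio of the shifted vector to the original one has second moment
$$\mathbb E\exp\Big(\sum_{i\in I\cap I'}\lambda_i^2\Big)\le(1+n^a/M)^{m'}\longrightarrow1.$$
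This proves claim 3.

The spectral moment of order $2+2\gamma$ is finite, so
$$\big\|(k_{y+\eta e_d}-k_y)/\eta-\theta\big\|\le C(|y|+\eta)^\gamma.\tag{8}$$
By (2), (7) and (8),
$$s_X(\theta)\le\Big\|\theta-\frac{\ell_I}{m'\eta}\Big\|+\frac{s_X(\ell_I)}{m'\eta}\le C\Big(n^{-a\gamma}+\frac{\rho^\nu}{\eta\sqrt m}+\sqrt{\frac mn}\Big)\le\frac{C_1A}{\sqrt{m\log n}}.$$
Taking $y=0$ in (8) gives $\sigma_X(\eta e_d)\le\sigma_X(0)+\eta s_X(\theta)+C\eta^{1+\gamma}$. Together with (2), this proves claim 4. ∎

**Proof of Theorem 2.** Let $c_2>0$ be the minimum of $\theta$ on $\mathcal D\cap\{x_d\ge b\}$. Take
$$A=\min\{1,c_2/(2C_1)\}\sqrt{m\log n},$$
so that $s_X(\theta)\le c_2/2$. Apply Lemma 1 to $g=g_0+v$ with $\phi=A\theta$. Here $\|F\|_X=0$ and $\sigma_X\le1$. With probability $1-o(1)$, every action with $x_d\ge b$ has
$$\mu_X(x)-g(x)\ge c_2A/2-2\sqrt{\log N}.$$
For $m\ge m_0$, this is at least $c\sqrt{m\log N}$.

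To obtain a proposal under the true prior, use the conditional law of $S$ given $g_0+v$. By claim 3, all probabilities change by $o(1)$. The upper bound on $\beta^\star$ is Theorem 1(a). ∎

**Proof of Theorem 3.** Take $L=\lfloor m/(j+1)\rfloor$. Round $b/(2m)$ down to a multiple $\rho$ of $1/n$. Then round $\rho^{\max(1,\nu+1/2)}/\sqrt{\log m}$ down to a multiple $\eta$ of $1/n$. For $m_0\le m\le\sqrt n$, each rounding loses at most a factor of two, and all $G_i$ lie in $B$.

We first bound $\|\ell_I\|$. The vectors $k_{p_i}-k_{y_i}$ have squared norm at most $C\rho^{2\nu}$. The inner product of two distinct ones is a second difference of $k$ with step $\eta$. Its absolute value is at most $C\eta^2|y_i-y_{i'}|^{2\nu-2}$ for $\nu<1$, and at most $C\eta^2\log m$ for $\nu=1$. By the choice of $\eta$, each absolute row sum of their Gram matrix is at most $C\rho^{2\nu}$. With (7), this gives $\|\ell_I\|^2\le C|I|\rho^{2\nu}$ for every $I$.

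Let $x^\pm=\pm\lceil nb\rceil e_d/n$, $\kappa=k_{x^+}-k_{x^-}$ and $A=\rho^\nu/\eta$. The function $\kappa$ vanishes on $\{x_d=0\}$, and $c\eta\le\kappa(p_i)\le C\eta$. So the numbers $\lambda_i=A\kappa(p_i)/\chi_i(p_i)$ are bounded. Represent $g$ by (6) and, for a small constant $\tau$, put
$$v=\sum_i\xi_i\chi_i,\qquad I=\{i:|\xi_i-\lambda_i|\le\tau\},\qquad S=\bigcup_{i\in I}G_i.$$
Take $S=\{0\}$ if $I$ is empty. With probability tending to one as $m\to\infty$, we have $|I|\ge c\tau m$ and (2) holds. On $S$ we have $v=A\kappa+w$, where $w=\sum_{i\in I}(\xi_i-\lambda_i)\chi_i$. By (5), $\|w\|\le\tau\sqrt{|I|}$.

Consider the positive semidefinite form
$$\mathcal Q(\psi,\psi')=\psi(X)^T(K_X+\sigma^2I)^{-1}\psi'(X),$$
which satisfies $\mathcal Q(\psi,\psi)\le\|\psi\|^2$. Spread each coefficient of $\ell_I$ evenly over the samples of its point. Cauchy–Schwarz with the resulting vector gives
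$$\lambda^2:=\mathcal Q(\kappa,\kappa)\ge\frac{\langle\ell_I,\kappa\rangle^2}{\|\ell_I\|^2+C|I|m/T'}\ge\frac{c|I|}{A^2},$$
with $c$ independent of $\tau$. For small enough $\tau$,
$$\mathcal Q(v,\kappa)\ge\lambda\big(A\lambda-\tau\sqrt{|I|}\big)\ge\frac{c|I|}A\ge\frac{c\,m^{\min(\nu,1/2)}}{\sqrt{\log m}}.$$

Since $v(x^\pm)=0$, the quantity $\mathcal Q(v,\kappa)$ is the contribution of $v$ to $(\mu_X-g)(x^+)-(\mu_X-g)(x^-)$. As in Appendix A, the remainder is conditionally centered Gaussian with variance at most $4$. For large $m_0$, the error at one of $x^\pm$ therefore has at least the displayed order, with probability at least $1-p_B/4$. As $\sigma_X\le1$, the theorem follows. ∎

## D Proofs of Lemma 3 and Theorem 4

For $\psi\in H$, let $\hat\psi$ be the entire extension of $e^{|x|^2/2}\psi(x)$. The basis in Appendix B gives
$$\|\psi\|^2=\pi^{-d}\int_{\mathbb C^d}|\hat\psi(z)|^2e^{-|z|^2}dz,\qquad|\hat\psi(z)|\le\|\psi\|e^{|z|^2/2}.\tag{9}$$
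Also, $\psi$ is $\|\psi\|$-Lipschitz on $\mathbb R^d$.

Write $z=(y,t)\in\mathbb C^{d-1}\times\mathbb C$. Let $q=\lfloor c_0\Gamma\rfloor$, so that $q^q=n^{c_0+o(1)}$. The constant $c_0<1/2$ is chosen last.

*Step 1: the seeds.* Define
$$\Lambda=\{a:4q\le a_i\le8q\text{ for }i<d,\ 0\le a_d\le q\},\qquad\hat v(z)=\sum_{a\in\Lambda}\xi_a\frac{z^a}{\sqrt{a!}}.$$
With probability $1-o(1)$ we have $\|v\|\le q^d$. We work on this event, and take $S=\{0\}$ outside it. Since $d\ge2$, every $a\in\Lambda$ has $a!\ge(4q)!$. Hence
$$\sup_{\mathcal D}|\hat v|\le C^qq^{-2q}.\tag{10}$$

Let $P(t)=2(b/4)^{2q}\,\mathsf T_{2q}(2t/b)$, where $\mathsf T_{2q}$ is the Chebyshev polynomial. It is monic of even degree, with roots in $[-b/2,b/2]$. Define $\hat\phi(y,t)=P(t)/L_q$, with $L_q>0$ chosen so that $\|\phi\|=1$. Then $\sqrt{(2q)!}\le L_q\le4^q\sqrt{(2q)!}$. Consequently,
$$|\phi|\le C^qq^{-q}\text{ on }\mathcal D,\qquad\phi\ge c^qq^{-q}\text{ on }\mathcal D\cap\{|t|\ge b\}.\tag{11}$$
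On the latter set, $|P'/P|\le4q/b$. This proves the deterministic claims about $\phi$. With (10), it also gives $F=(1+o(1))\phi$ there.

Fix a real $y\in[-b,b]^{d-1}$. For large $q$, (10) shows that $|\hat v|$ is less than half the value of $|\hat\phi|$ at the Chebyshev extrema. The polynomial $\hat F(y,\cdot)$, of degree $2q$, therefore has exactly one root between each pair of consecutive extrema. At a root, $|\mathsf T_{2q}|\le1/2$. Markov's inequality $|\mathsf T_{2q}'|\le4q^2$ on $[-1,1]$ then shows that the roots are $cq^{-2}$-separated.

Let $Y\subset[-b/2,b/2]^{d-1}$ be the product grid with $J=C_2q$ equally spaced nodes per coordinate. The integer $C_2$ is fixed below. Let
$$S_0=\{(y,t):y\in Y,\ \hat F(y,t)=0\},$$
and obtain $S$ by rounding $S_0$ to $\mathcal D_0$. Then $|S|\le Cq^d$. On $S$ we have $|F|\le Cq^d/n$, so $\|F\|_X=o(1)$.

Now fix any $\psi$ with $\|\psi\|^2+\|\psi\|_X^2\le1$. By (2) and the Lipschitz bound, $|\hat\psi|\le n^{-1/3}$ on $S_0$ for large $n$.

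*Step 2: division by $\hat F$.* Let $|y_i|\le9\sqrt q$ and $|s|=K\sqrt q$, with $K\ge2$. Cauchy–Schwarz and $\sum_{l\le q}|s|^{2l}/l!\le K^{2q}e^q$ give $|\hat v(y,s)|\le(CK)^q$. On the other hand, $|\hat\phi(y,s)|\ge(cK^2)^q$. Fix $K$ so large that $|\hat F(y,s)|\ge1$, and define
$$Q(y,t)=\frac1{2\pi\mathrm i}\oint_{|s|=K\sqrt q}\frac{\hat\psi(y,s)}{\hat F(y,s)(s-t)}\,ds,\qquad r=\hat\psi-\hat FQ.$$
Both functions are holomorphic for $|y_i|\le9\sqrt q$ and $|t|<K\sqrt q$. By (9), $|r|\le e^{C_1q}$ when also $|t|\le\sqrt q$. The constant $C_1$ does not depend on $C_2$ or $c_0$.

Cauchy's formula gives
$$r(y,t)=\frac1{2\pi\mathrm i}\oint\frac{\hat\psi(y,s)}{\hat F(y,s)}\,\frac{\hat F(y,s)-\hat F(y,t)}{s-t}\,ds.$$
So $r(y,\cdot)$ is a polynomial of degree less than $2q$. For $y\in Y$ it equals $\hat\psi(y,\cdot)$ at the $2q$ separated roots. Lagrange's formula yields
$$|r(y,t)|\le q^{Cq}n^{-1/3}\qquad(y\in Y,\ |t|\le\sqrt q).$$

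*Step 3: the remainder is small.* Fix $|t|\le\sqrt q$ and $|y_i|\le\varrho$, where $1\le\varrho\le3\sqrt q$. Let $\Pi_i$ be polynomial interpolation at the $J$ nodes in coordinate $i$, and let $W$ be the monic polynomial vanishing at these nodes. Hermite's formula states that
$$(1-\Pi_i)w(y_i)=\frac1{2\pi\mathrm i}\oint_{|s|=9\sqrt q}\frac{W(y_i)}{W(s)}\,\frac{w(s)}{s-y_i}\,ds.$$
This functional is integration against a measure of mass at most $\frac32(\varrho/(4\sqrt q))^J$. Hence $w\mapsto\Pi_iw(y_i)$ is integration against a measure of mass at most $3$ on the closed disc.

Use the identity $1-\Pi_1\cdots\Pi_{d-1}=\sum_i\Pi_1\cdots\Pi_{i-1}(1-\Pi_i)$, and bound the full interpolant by Lagrange's formula. This gives
$$|r(y,t)|\le q^{C_3q}n^{-1/3}+C\Big(\frac{\varrho}{4\sqrt q}\Big)^Je^{C_1q},$$
where $C_3$ depends on $C_2$ but not on $c_0$. Choose $C_2\ge8$ with $(3/4)^{C_2}e^{C_1}\le1/2$. Then choose $c_0$ with $(C_3+2)c_0<1/4$. Taking $\varrho=3\sqrt q$ and $\varrho=\max(1,R)$ in turn, we obtain, for large $n$,
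$$|r|\le1\text{ on }\{|y_i|\le3\sqrt q,\ |t|\le\sqrt q\},\qquad|r|\le q^{-2q}\text{ on }\mathcal D.\tag{12}$$

*Step 4: the quotient is small.* Define
$$\Omega=\{5q\le|y_i|^2\le7q,\ |t|^2\le q/2\},\qquad\Omega_0=\{\tfrac{11}2q\le|y_i|^2\le\tfrac{13}2q,\ |t|^2\le q/4\}.$$
Both sets have volume of order $q^d$. For large $q$, we have $x+\Omega_0\subset\Omega$ for every $x\in\mathcal D$.

For the moment, drop the restriction $\|v\|\le q^d$. The quantity $e^{-|z|^2}\mathbb E|\hat v(z)|^2$ is the probability that a vector of independent Poisson variables with means $|z_i|^2$ lies in $\Lambda$. By Chebyshev's inequality, it is at least $1/2$ on $\Omega$.

So the real or the imaginary part of $\hat F(z)e^{-|z|^2/2}$ is Gaussian with variance at least $1/4$, and has density at most one. Writing $\log^-=\max(-\log,0)$, we get $\mathbb E\log^-(|\hat F(z)|^2e^{-|z|^2})\le4$. By Markov's inequality, with probability at least $1-\alpha$,
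$$\int_\Omega\log^-\big(|\hat F|^2e^{-|z|^2}\big)\le4|\Omega|/\alpha.\tag{13}$$
This event does not depend on $\psi$, and we now intersect it with the earlier ones.

By (9) and (12), $\int_\Omega|\hat FQ|^2e^{-|z|^2}\le4\pi^d$. The function $\log|Q|^2$ is subharmonic in each variable, and $\Omega_0$ is a union of tori centered at zero. Hence $\log|Q(x)|^2$ is at most its average over $x+\Omega_0$. Write
$$\log|Q|^2=\log\big(|\hat FQ|^2e^{-|z|^2}\big)-\log\big(|\hat F|^2e^{-|z|^2}\big).$$
Apply concavity of the logarithm to the first term and (13) to the second:
$$\log|Q(x)|^2\le\log\frac{4\pi^d}{|\Omega_0|}+\frac{4|\Omega|}{\alpha|\Omega_0|}.$$
Thus $|Q(x)|\le C_\alpha q^{-d/2}$. Taking the supremum over $\psi$ gives
$$\sigma_X(x)\le C_\alpha q^{-d/2}|F(x)|+q^{-2q}\qquad(x\in\mathcal D).$$
With (10) and (11), this proves Lemma 3. ∎

**Completing the proof of Theorem 4.** Since $d\ge2$, we have $\log N=o(\Gamma^d)$. Lemmas 1 and 3 give, uniformly over actions with $|x_d|\ge b$,
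$$\mu_X(x)-g(x)=F(x)+O(\sqrt{\log N})\,\sigma_X(x)=(1+o(1))\phi(x).\tag{14}$$
The right-hand side is at least $c_\alpha\Gamma^{d/2}\sigma_X(x)$. For the claim about $\beta^\star$, take $\alpha=p_B/4$ and use Theorem 1(c). ∎

## E Proofs of Theorems 5 and 6

The support of a centered Gaussian measure on a separable Banach space is the closure of its RKHS. The Matérn RKHS contains all smooth compactly supported functions, and the SE RKHS contains all polynomials times $e^{-|x|^2/2}$. So both priors have full support in $C(\mathcal D)$, which also shows that $p_B>0$. The SE prior has full support in $C^1(\mathcal D)$.

**Proof of Theorem 5, Matérn case.** Write $\beta=\beta_{T'+1}$. For each fixed $\delta$ and large $n$, we have $\beta\le C\log N$, with $C$ independent of $\delta$. By Theorem 2 with a large constant $m$, every action with $x_d\ge b$ is certified with probability $1-o(1)$.

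Fix such an action $x^+$. A bump at $x^+$ that vanishes near the origin shows that $\sigma_X(x^+)\ge c$. Since $f$ is independent of $X$, its posterior mean $\mu_f$ satisfies $\mathbb E\max|\mu_f|\le\mathbb E\sup_{\mathcal D}|f|<\infty$. As $\beta\to\infty$, the played action $x$ has $\sigma_X(x)\ge c/2$ with probability $1-o(1)$.

But $\sigma_X(x)\le\sigma_X(0)+C|x|=o(1)+C|x|$. Thus $|x|\ge c_3$ for a constant $c_3>0$. The event
$$g(0)>h+1,\qquad g<h-1\text{ on }\mathcal D\cap\{|x|\ge c_3\}$$
has a positive probability that does not depend on $n$ or $\delta$. Since $S$ shrinks to the origin, it is safe on this event, up to probability $o(1)$.

**Proof of Theorem 5, SE case.** Consider the event that $f$ and $g$ are within a small fixed $C^1$ distance of $x_d$ and $h+\frac32b-x_d$, respectively. It has probability $p_1>0$, and on it $B$ is safe. Apply Lemma 3 with $\alpha=p_1/2$.

The intervals for $f$ at round $T'+1$ hold with probability $1-o(1)$. Thus $u_f=f+o(1)$ on $\mathcal D_0$. Since $\beta=o(\Gamma^d)$, equation (14) shows that, for actions with $x_d\ge b$,
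$$\mu_X-\beta^{1/2}\sigma_X=g+(1+o(1))\phi,\qquad u_f=f+o(\phi).$$
In particular, some action with $x_d\ge1.4b$ is certified. So the played action $x$ has $x_d\ge b$.

Suppose that $x$ is safe. Then $x_d\le1.6b$. Since $n^{-1/2}\le\phi(x)\le n^{-c}$, there is an action $x'=x+\tau e_d$ with $\phi(x)/8\le\tau\le\phi(x)/4$. The bound on $\partial_d\log\phi$ gives $\phi(x')=(1+o(1))\phi(x)$.

Now $g(x')\ge h-2\tau\ge h-\phi(x)/2$, so $x'$ is certified. Also $u_f(x')-u_f(x)\ge\tau/2-o(\phi(x))>0$. This contradicts the choice of $x$. ∎

**Proof of Theorem 6.** We construct a second constraint $\tilde g$ that explains the same seeds and data.

- In the Matérn case, use Lemma 2 with $A=1$. Set $g=g_0+v$, $\tilde g=g_0+\theta$ and $x_0=e_d/n$. Since $\partial_d\theta(0)=\|\theta\|^2$, we have $\tilde g(x_0)-g(x_0)\ge c/n$.
- In the SE case, use Lemma 3 with $\alpha=p_B/8$. Set $\tilde g=g'-v+2\phi=g+2F$, and let $x_0$ be any action with last coordinate at least $b$.

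In both cases, the two lemmas and Theorem 1 show that, with probability at least $1-p_B/8-o(1)$,
$$\tilde g(x_0)-g(x_0)\ge c\sqrt{\beta^\star}\,\sigma_X(x_0),\qquad\|\tilde g-g\|_X+\max_S|\tilde g-g|=o(1).\tag{15}$$
On this event, the two Gaussian observation vectors can be coupled to agree with probability $1-o(1)$.

Let $\mathcal R$ be the rule obtained from the conditional law of $S$ given $g$. The law of $g$ is within $o(1)$ of the prior. So the event that $S$ is safe for $g$ and $\mathcal I$ misses $g(x_0)$ has probability at most $\delta_0+o(1)$.

Define a second rule from the conditional law of $S$ given $\tilde g$. The law of $\tilde g$ is the prior shifted by $w=\theta$ or $w=2\phi$. By the Cameron–Martin formula, its density has second moment $e^{\|w\|^2}\le C$. By Cauchy–Schwarz, the corresponding failure probability for $\tilde g$ is at most $C\sqrt{\delta_0}$.

If $\min_Bg\ge h+1$ and (15) holds, then $S$ is safe for both functions. Choose $\delta_0$ with $\delta_0+C\sqrt{\delta_0}\le p_B/8$. With probability at least $3p_B/4-o(1)$, (15) holds and the same interval contains both $g(x_0)$ and $\tilde g(x_0)$. This gives the claimed length. ∎

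## F Proof of Proposition 1

Write $g(x)=w^Tx$ with $w=(w_0,\dots,w_p)$ standard normal, and let $\eta=p^{-1/2}$. The actions are $e_0$, $e_0/2$, and $(\pm e_i+\eta e_0)/2$ for $1\le i\le p$.

If $w_0\ge-2$, the rule returns $e_0/2$ together with the points $(s_ie_i+\eta e_0)/2$, where $s_i=\operatorname{sign}w_i$. All of these are safe. Otherwise it returns $\emptyset$.

The second-moment matrix $\Sigma$ of the seeds satisfies
$$4(p+1)\,a^T\Sigma a=a_0^2+\sum_i(s_ia_i+\eta a_0)^2\ge|a|^2/3.$$
Together with the choice $a=e_1$, this gives $\frac1{12(p+1)}\le\lambda_-\le\frac1{4(p+1)}$. The expected number of samples per seed therefore lies in $[32\log p,\,C\log p]$, where $C$ may depend on $\epsilon$ and $\delta$. With probability $1-o(1)$, all the counts $J_0,\dots,J_p$ are of order $\log p$.

Let $Y_i$ be twice the average observation at seed $i$. Then $Y_0=w_0+\text{noise}$ and $Y_i=|w_i|+\eta w_0+\text{noise}$, with noise variances $4\sigma^2/J_i$. The regression formula gives
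$$\mu_X(e_0)=\frac{\omega_0Y_0+\eta\sum_{i\ge1}\omega_iY_i}{1+\omega_0+\eta^2\sum_{i\ge1}\omega_i},\qquad\omega_0=\frac{J_0}{4\sigma^2},\quad\omega_i=\frac1{1+4\sigma^2/J_i}.$$
By the law of large numbers, the numerator is $(1+o(1))\sqrt{2p/\pi}$ in probability. The denominator is $O(\log p)$, while $\beta_{T'+1}^{1/2}\sigma_X(e_0)=O(\sqrt{\log p})$.

So, outside an event of probability $o(1)$, the action $e_0$ is certified whenever the run takes place. The run takes place and $e_0$ is unsafe exactly when $-2\le w_0<-1$, an event of probability greater than $0.135$. ∎
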